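\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Agg}{\texttt{ARAgg}}
\newcommand{\Audit}{\texttt{Audit}}
\newcommand{\clip}{\texttt{clip}}
\newcommand{\dir}{\texttt{dir}}
\newcommand{\alg}[1]{\textsf{#1}}

\title{Byzantine Workers Cost Only an Additive Term:\\
Learning Aggregation Weights from Random Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
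Variance-reduced methods can tolerate Byzantine workers while sampling clients and compressing messages. In the known bounds for heterogeneous data, this tolerance multiplies the number of iterations by a factor that can be polynomial in the number of workers. We show that an additive cost suffices. Our method treats the occasional full-gradient rounds as random audits and uses them to learn aggregation weights. With at most $B$ Byzantine workers and audit probability $p$, it needs the Byzantine-free number of iterations, up to an absolute constant, plus $O(B/p)$. It converges to a neighborhood of optimal size, and it allows any unbiased compressor and any number of sampled clients. We also prove linear convergence under the Polyak--{\L}ojasiewicz condition. Finally, a lower bound shows that the leading term of our oracle complexity is optimal among zero-respecting methods, up to the square root of a logarithm.
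\end{abstract}

\section{Introduction}

Consider a server that trains a model with $n$ clients, of which a fraction up to $\delta<1/2$ is \emph{Byzantine} and may send arbitrary messages. To save communication, the server usually contacts only $C$ clients, and these compress their replies. Malinovsky, Richt\'arik, Horv\'ath and Gorbunov \cite{mrhg} showed that training is possible even though a sample may then have a Byzantine majority. Their method, \alg{Byz-VR-MARINA-PP}, clips gradient differences and, with a small probability $p$, collects full gradients from a larger cohort.

Their guarantee loses in two places. The neighborhood has size $\delta\zeta^2/p$, where $\zeta^2$ measures heterogeneity, whereas the lower bound is $\delta\zeta^2$ \cite{khj22}. The Byzantine workers also enlarge the constant of the $O(1/K)$ rate. Under full participation, \alg{Byz-DASHA-PAGE} \cite{rammal} removes the first loss and reduces the second. Its rate still contains the factor $1/\sqrt n+\sqrt\delta$, so the benefit of averaging stops at about $1/\delta$ clients. This leads to our question: \emph{must Byzantine workers affect the leading term of the complexity at all?}

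\paragraph{Our Contributions}
We show that they need not. We propose \alg{Byz-VR-AUDIT} (Algorithm~\ref{alg:main}) and prove that the leading term of its complexity is the Byzantine-free one, with neighborhood $O(\delta\zeta^2)$ (Theorem~\ref{thm:main}). The assumptions are weaker than those of Theorems~4.1 and~4.2 of \cite{mrhg}. The result improves on both theorems, and on \alg{Byz-DASHA-PAGE} even under full participation; see Table~\ref{tab}. The full-gradient cohort may also be much smaller than the number of Byzantine workers. We extend the result to Polyak--{\L}ojasiewicz (P{\L}) functions (Theorem~\ref{thm:pl}) and prove a lower bound that nearly matches the leading term of the oracle complexity (Theorem~\ref{thm:oracle}).

\begin{table}[t]
\centering\small
\caption{Iterations needed for $\E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, up to constants, for an aggregator with $c=O(1)$. Here $R=\cL\Phi/\varepsilon^2$ and $\Gamma=1+\omega+\sqrt m/b$; see Section~\ref{sec:prelim} for the notation. The first two rows omit a term caused by samples with too many Byzantine clients. The last row uses $p=\frac Cn\min\{\frac1{1+\omega},\frac bm\}$.}
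\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Method & Iterations & Smallest $\varepsilon^2$\\
\midrule
\alg{Byz-VR-MARINA-PP} \cite[Thm.~4.1]{mrhg} & $R\sqrt{1+\omega}/p$ & $\delta\zeta^2/p$\\[3pt]
Same, bounded compressor \cite[Thm.~4.2]{mrhg} & $R\Big(1+\sqrt{\frac{1+\omega}{pC}}+\frac{\sqrt{(1+\omega)\delta}}{p}\Big)$ & $\delta\zeta^2/p$\\[5pt]
\alg{Byz-VR-AUDIT}, Option I & $R\Big(1+\sqrt{\frac{1+\omega}{pC}}\Big)+\frac Bp$ & $\delta\zeta^2$\\
\midrule
\alg{Byz-DASHA-PAGE}, $C=n$ only \cite{rammal} & $R\big(1+\Gamma/\sqrt n+\Gamma\sqrt\delta\big)$ & $\delta\zeta^2$\\[3pt]
\alg{Byz-VR-AUDIT}, Option II & $R\big(1+\Gamma\sqrt n/C\big)+\frac Bp$ & $\delta\zeta^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Byzantine robustness.} Recursive variance reduction was combined with robust aggregation in \cite{ghrg}. The sharpest non-convex finite-sum rates with unbiased compression that we know are those of \cite{rammal}. Recent methods for expectation problems also keep a Byzantine contribution in the leading term \cite{lly,shi}. Shi et al.\ \cite{shi} prove that in their setting this is unavoidable if the server sees the messages only through a worst-case robust aggregator. Our server also uses the identities of the senders.

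\textbf{Partial participation.} Allouah et al.\ \cite{allouah24} sample enough clients to make a Byzantine majority unlikely. Otsuka et al.\ \cite{otsuka} aggregate cached momenta of all clients. They obtain the neighborhood $O(\delta\zeta^2)$ at the rate $O(K^{-1/2})$ for expectation problems. A variant of \alg{Byz-VR-MARINA-PP} with a smaller neighborhood appears in \cite{thesis}.

\textbf{Defenses that use history.} For homogeneous data, one can remove workers by tracking their cumulative deviations \cite{aal,aela} or by recomputing their gradients at random \cite{gbdr}. The latter already makes robustness asymptotically free, but it needs every worker to have access to all data. Trust weights have been learned from data held by the server \cite{bygars,bant}, and jointly with the model \cite{fedlaw}. Weights carried across rounds also appear in online robust mean estimation \cite{kane}. We need neither shared data nor server data.

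\section{Preliminaries}\label{sec:prelim}

Let $\cG\subseteq[n]$ be the fixed, unknown set of regular clients and let $G=|\cG|$. We study
\[
\min_{x\in\mathbb R^d} f(x)=\frac1G\sum_{i\in\cG}f_i(x),\qquad f_i(x)=\frac1m\sum_{j=1}^m f_{i,j}(x).
\]
The server knows numbers $B\ge1$ and $\delta<1/2$ with $n-G\le B\le\delta n$. The Byzantine clients may collude. They know all data, all randomness drawn so far, and the regular messages of the current round. As in \cite{mrhg,rammal}, they cannot foresee future random draws.

\textbf{Notation.} Norms are Euclidean. We write $\dir(x)=x/\|x\|$ and $\clip_\lambda(x)=\min\{\|x\|,\lambda\}\dir(x)$, with $\dir(0)=0$. Let $\Delta_i(x,x')=\nabla f_i(x)-\nabla f_i(x')$. Its estimator $\widehat\Delta_i(x,x')$ averages $\nabla f_{i,j}(x)-\nabla f_{i,j}(x')$ over $b$ independent uniform indices $j$, drawn afresh at each use.

\textbf{Robust aggregator.} We use the following property.

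\begin{definition}\label{def:agg}
A rule $\Agg$ is $(\delta,c)$-robust, where $c\ge1$, if for all fixed vectors $z_1,\dots,z_l$ and all $\cH\subseteq[l]$ with $|\cH|\ge(1-\delta)l$,
\[
\E\|\Agg(z_1,\dots,z_l)-\bar z\|^2\le\frac{c\delta}{|\cH|}\sum_{i\in\cH}\|z_i-\bar z\|^2,\qquad \bar z=\frac1{|\cH|}\sum_{i\in\cH}z_i.
\]
The expectation is over the internal randomness of the rule.
\end{definition}

The agnostic aggregators of \cite{ghrg,mrhg} satisfy this with their constant multiplied by at most $4$. The coordinate-wise trimmed mean satisfies it with $c=6(1-\delta)/(1-2\delta)^2$. This is proved in \cite{allouah23} for $|\cH|=l-\lfloor\delta l\rfloor$, and follows for larger $\cH$ by averaging over its subsets of that size.

\textbf{Compression operators.} The compressor satisfies $\E\cQ(x)=x$ and $\E\|\cQ(x)-x\|^2\le\omega\|x\|^2$, and its applications are independent. We assume no boundedness of $\cQ$ or of $\Agg$.

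\textbf{Assumptions.} The first two assumptions are used throughout.

\begin{assumption}[Smoothness]\label{as:smooth}
For all $x,x'$, $\frac1{Gm}\sum_{i\in\cG}\sum_j\|\nabla f_{i,j}(x)-\nabla f_{i,j}(x')\|^2\le\cL^2\|x-x'\|^2$. Also $f(x^0)-f^*\le\Phi$, where $f^*=\inf f$ and $\cL,\Phi>0$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:het}
For all $x$, $\frac1G\sum_{i\in\cG}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.
\end{assumption}

\begin{assumption}[Client-wise smoothness, optional]\label{as:client}
For all $i\in\cG$ and $x,x'$, $\frac1m\sum_j\|\nabla f_{i,j}(x)-\nabla f_{i,j}(x')\|^2\le\cL^2\|x-x'\|^2$.
\end{assumption}

\begin{assumption}[P{\L} condition, optional]\label{as:pl}
For some $\mu\in(0,\cL]$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.
\end{assumption}

The main theorems of \cite{mrhg} assume that each $f_{i,j}$ is $\cL$-smooth, which implies both smoothness conditions.

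\section{New Method: \alg{Byz-VR-AUDIT}}

To compute $\Audit(x)$, the server samples a uniformly random cohort of $\widehat C$ clients, requests $\nabla f_i(x)$ from each, and applies $\Agg$ to the replies. This is the full-gradient round of \cite{mrhg}.

\begin{algorithm}[t]
\caption{One run of \alg{Byz-VR-AUDIT}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, step length $\gamma$, radius $\lambda$, $p\in(0,1]$, momentum $a$, sizes $C,\widehat C\in[n]$, horizon $K$
\STATE $y\gets\Audit(x^0)$; for all $i\in[n]$ set $w_i\gets1/n$, $g_i\gets y$, $h_i\gets y$, $u_i\gets x^0$
\FOR{$k=0,\dots,K-1$}
\STATE $o\gets\Agg(g_1,\dots,g_n)$ and $z_i\gets\clip_\lambda(g_i-o)$ for all $i$\label{ln:center}
\STATE If $\frac1n\sum_i\|z_i\|^2>2\delta\lambda^2$, set $z_i\gets0$ for all $i$\label{ln:test}
\STATE $g^k\gets o+\sum_iw_iz_i$ and $x^{k+1}\gets x^k-\gamma\,\dir(g^k)$\label{ln:step}
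\STATE Draw $c_k\sim\mathrm{Bernoulli}(p)$
\IF{$c_k=1$}
\STATE $y\gets\Audit(x^k)$ and $v\gets\dir(g^k-y)$
\STATE $w_i\gets w_i\big(1-\langle v,z_i\rangle/(2\lambda)\big)$ for all $i$; rescale so that $\sum_iw_i=1$\label{ln:weights}
\STATE $g_i\gets y$, $h_i\gets y$, $u_i\gets x^k$ for all $i$\label{ln:reset}
\ENDIF
\STATE Sample a uniformly random set $S_k$ of $C$ clients\label{ln:sample}
\STATE Each $i\in S_k$ sets $h_i\gets h_i+\widehat\Delta_i(x^k,u_i)$ and then $u_i\gets x^k$\label{ln:catch}
\STATE Each $i\in S_k$ sends $\cQ(d_i)$, where $d_i=\widehat\Delta_i(x^{k+1},x^k)+a(h_i-g_i)$
\STATE $g_i\gets g_i+\frac nC\cQ(d_i)$ for $i\in S_k$\label{ln:update}
\ENDFOR
\STATE \textbf{Return} $\tilde x$, chosen uniformly from $x^0,\dots,x^{K-1}$
\end{algorithmic}
\end{algorithm}

The server stores $w_i$ and $g_i$ for all clients. Client $i$ stores $g_i,h_i,u_i$ and learns of a reset in line~\ref{ln:reset} when it is next sampled. The output $\hat x$ is the \emph{better of two runs}: we run Algorithm~\ref{alg:main} and audit the returned point, do the same a second time, and keep the point whose audit has the smaller norm. A similar selection step appears in \cite{gl}.

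\textbf{Gradient estimators.} We consider two choices of $a$, each with its own constant $A$:
\begin{align*}
\text{Option I:}&\quad a=0, & A&=\frac{1+\omega}{pC};\\
\text{Option II:}&\quad a=\frac{C}{6n(1+\omega)}, & A&=\frac{n(1+\omega)^2}{C^2}+\frac1{pbC}.
\end{align*}
Option I is the \alg{MARINA} estimator \cite{marina}. It does not need line~\ref{ln:catch}, and its clients keep no state. Option II adds the correction of \alg{DASHA} and \alg{DASHA-PP} \cite{dasha}. As in \cite{rammal,otsuka}, the server aggregates one stored vector per client, so regular vectors are always in the majority. Clipping around a center comes from \cite{khj21}, and normalized steps with a recursive estimator come from \cite{spider}.

\textbf{New ingredient: learning from audits.} Suppose each regular $g_i$ carries noise of size $\sigma$. Their mean has noise $\sigma/\sqrt G$, but a robust aggregator may miss that mean by $\sqrt\delta\,\sigma$. This gap causes the slowdown in \cite{rammal}. An audit is free of this noise, so it reveals the direction $v$ in which $g^k$ was wrong. Line~\ref{ln:weights} then takes weight from the clients who pushed in that direction.

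If $g^k$ was much worse than the regular mean, this update moves $w$ towards the uniform distribution on $\cG$ in relative entropy. That entropy starts below $2B/n$, which bounds the \emph{total} excess error at audited iterations. The coin $c_k$ is drawn after $g^k$ is fixed, so the other iterations are no worse on average. Line~\ref{ln:weights} is the \alg{Prod} rule of \cite{prod}. Its second-order error involves only the comparator, which here consists of the regular clients. This is why second moments of the noise suffice.

\section{Convergence Results}

We require one of two conditions on the cohort size:
\begin{equation}\label{eq:cohort}
\text{(i)}\ \ \widehat C\ge B/\delta,\qquad\text{or}\qquad\text{(ii)}\ \ B\le\delta n/2\ \text{ and }\ \widehat C\ge18\,\delta^{-1}\ln(K+2).
\end{equation}
Condition (i) is the one used in \cite{mrhg}, and $\widehat C=n$ always satisfies it. Throughout we set
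\begin{equation}\label{eq:params}
M=\cL\Big(1+18\sqrt A+168\sqrt{\frac{cAB}{pK}}\Big),\qquad \lambda=12\,n\cL\gamma\sqrt{\frac{cApK}{B}}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:het} and condition \eqref{eq:cohort} hold. For Option II, suppose also Assumption~\ref{as:client}. For any $K\ge1$ and $\gamma=\sqrt{\Phi/(MK)}$, the output of \alg{Byz-VR-AUDIT} satisfies
\[
\big(\E\|\nabla f(\hat x)\|^2\big)^{1/2}\le4\sqrt{\frac{M\Phi}{K}}+46\sqrt{c\delta}\,\zeta.
\]
The method uses $2K$ rounds with $C$ clients and, in expectation, $2pK+4$ audits.
\end{theorem}

\begin{corollary}\label{cor}
Let $\varepsilon\ge92\sqrt{c\delta}\,\zeta$ and $R=\cL\Phi/\varepsilon^2\ge1$. Then $\E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ holds with
\begin{equation}\label{eq:K}
K=O\Big(R(1+\sqrt A)+\Big(\frac{cABR^2}{p}\Big)^{1/3}\Big)=O\Big(R(1+\sqrt A)+\frac{cB}{p}\Big),
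\end{equation}
where the hidden constants are absolute.
\end{corollary}

The constant $A$ does not involve $B$, $\delta$ or $c$. For Option I, the term $R(1+\sqrt A)$ is the rate of \alg{MARINA} with client sampling and no Byzantine workers \cite{marina}. For $c=O(1)$, the neighborhood matches the lower bound $\Omega(\delta\zeta^2)$ for $\delta n$ Byzantine workers \cite{khj22}.

\textbf{Comparison with \alg{Byz-VR-MARINA-PP}.} Let $p_G$ be the probability that at most $\delta C$ of $C$ sampled clients are Byzantine. For a bounded compressor and $p_G=1$, the bound of \cite{mrhg} has order
\[
\frac{\cL\Phi}{K}\bigg(1+\sqrt{\frac{1+\omega}{pC}}+\frac{\sqrt{(1+\omega)c\delta}}{p}\bigg)+\frac{c\delta\zeta^2}{p}.
\]
It is larger for general compressors, and for $p_G<1$ the bracket gains a term of order at least $\sqrt{1-p_G}/p$. Their parameters satisfy $\widehat C\ge B/\delta$ and $p\le C/\widehat C$, so $B\le\delta C/p$. With these parameters, for every compressor and every $p_G$, Option I gives
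\[
\E\|\nabla f(\hat x)\|^2=O\Bigg(\frac{\cL\Phi}{K}\bigg(1+\sqrt{\frac{1+\omega}{pC}}+\frac1{\sqrt{pK}}\cdot\frac{\sqrt{(1+\omega)c\delta}}{p}\bigg)+c\delta\zeta^2\Bigg).
\]
The Byzantine term is divided by $\sqrt{pK}$, so the gain begins after a constant number of audits. The term with $1-p_G$ is gone, and the neighborhood is smaller by the factor $p$. For example, if $C=m=1$, $\omega=0$, $\widehat C=n$, $p=1/n$ and a constant fraction of the clients is Byzantine, the complexity drops from $O(nR)$ to $O(\sqrt nR+nR^{2/3})$.

\textbf{Comparison with \alg{Byz-DASHA-PAGE}.} Take Option II with $\widehat C=n$ and $p=\frac Cn\min\{\frac1{1+\omega},\frac bm\}$. If a full vector costs at most $1+\omega$ compressed ones, as for random sparsification, the audits change the expected cost of an iteration only by a constant factor. We get $\sqrt A=O(\Gamma\sqrt n/C)$ with $\Gamma=1+\omega+\sqrt m/b$. For $C=n$ this gives
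\[
\frac M\cL=O\bigg(1+\frac\Gamma{\sqrt n}+\frac{\Gamma\sqrt{c\delta}}{\sqrt{pK}}\bigg).
\]
The bound of \cite{rammal}, written in terms of $\cL$, is the same without the divisor $\sqrt{pK}$. Our gain therefore grows with $K$, up to a factor of $\sqrt{c\delta n}$.

\medskip
For P{\L} functions we use restarts. Fix $\epsilon>0$. A \emph{chain} consists of $T$ runs of Algorithm~\ref{alg:main}, each started at the point returned by the previous one. The first run uses $\gamma=\sqrt{\mu\Phi}/(4M)$. A later run, started at $x$, uses $\gamma=(\|\Audit(x)\|+\epsilon)/(4M)$, computed from a separate audit.

\begin{theorem}\label{thm:pl}
Suppose the hypotheses of Theorem~\ref{thm:main} hold with condition (i), together with Assumption~\ref{as:pl}. Let $\epsilon\ge\sqrt{c\delta}\,\zeta$ and $K\ge16M/\mu$. Then the better of two chains satisfies
\[
\E f(\hat x)-f^*\le4^{-T}\Phi+92^2\epsilon^2/\mu.
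\]
The condition on $K$ is met by \eqref{eq:K} with $R$ replaced by $\cL/\mu$.
\end{theorem}

Finally, we count evaluations of the gradients $\nabla f_{i,j}$. A method is \emph{zero-respecting} if its query points and its output are supported on coordinates where some earlier answer was nonzero. Without compression and Byzantine clients, our method with the trimmed mean and $x^0=0$ is of this kind.

\begin{theorem}\label{thm:oracle}
Consider the problems satisfying Assumptions~\ref{as:smooth} and~\ref{as:het}. Let $R=\cL\Phi/\varepsilon^2\ge1$, $N=\min\{n,1+\zeta^2/\varepsilon^2\}$ and $\Lambda=\ln(2+nmR)$. For an absolute constant $\kappa_0$, the following hold.
\begin{enumerate}
\item[(a)] If $B\le n/8$ and $\varepsilon^2\ge\kappa_0\zeta^2B/n$, then \alg{Byz-VR-AUDIT} achieves $\E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ with $O(\sqrt{Nm\Lambda}\,R+BNm\Lambda)$ expected evaluations in total.
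\item[(b)] If $R\ge\kappa_0\sqrt{Nm}$, then every zero-respecting method with this guarantee needs $\Omega(\sqrt{Nm}\,R)$ expected evaluations on some problem, even if all clients are regular.
\end{enumerate}
\end{theorem}

The two bounds match up to the factor $\sqrt\Lambda$ once $R\ge\kappa_0B\sqrt{Nm\Lambda}$.

\section{Conclusion and Future Work}

The full-gradient rounds of a variance-reduced method carry enough information to remove the Byzantine workers from the leading term of its complexity. Compared with \cite{mrhg}, the server must store and aggregate $n$ vectors, and the parameters depend on $K$ and $\Phi$. We have not treated the refined smoothness constants or the gradient-dependent heterogeneity bound that \cite{mrhg,rammal} also consider, and we report no experiments. The optimal size of the additive term is open.

\appendix

\section{Useful Facts}

We have $G>n/2$. By Jensen's inequality, $f$ is $\cL$-smooth. For every $g$ we have $\langle\nabla f(x),\dir(g)\rangle\ge\|\nabla f(x)\|-2\|g-\nabla f(x)\|$. Hence
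\begin{equation}\label{eq:descent}
f(x^{k+1})\le f(x^k)-\gamma\|\nabla f(x^k)\|+2\gamma\|g^k-\nabla f(x^k)\|+\cL\gamma^2/2.
\end{equation}
Define
\[
\chi=\sqrt{c\delta}\,\zeta,\qquad \rho(t)=\min\{t/\lambda,\sqrt{\delta t}\},\qquad \Psi(w)=-\frac1G\sum_{i\in\cG}\ln(Gw_i).
\]
The function $\rho$ is increasing, concave and subadditive on $[0,\infty)$. Jensen's inequality gives $\Psi(w)\ge0$ for every positive probability vector $w$. For the uniform vector, $\Psi=\ln(n/G)\le B/G\le2B/n$.

\section{General Analysis}

\subsection{Technical Lemmas}\label{sec:lemmas}

Call a cohort \emph{good} if it has at most $\delta\widehat C$ Byzantine members. In this subsection we analyze the process in which each cohort is redrawn until it is good. Under condition (i) all cohorts are good, so this changes nothing. The proof of Theorem~\ref{thm:main} accounts for the change under condition (ii). Both conditions imply $\widehat C\ge1/\delta$.

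The first lemma is deterministic.

\begin{lemma}\label{lem:weights}
Take any vectors $g_1,\dots,g_n,o$, any positive probability vector $w$, and any $v$ with $\|v\|\le1$. Form $z_i$ and $g=o+\sum_iw_iz_i$ as in lines~\ref{ln:center}--\ref{ln:step}, and let $w^+$ be the result of line~\ref{ln:weights}. Put
\[
\bar g=\frac1G\sum_{i\in\cG}g_i,\qquad V=\frac1G\sum_{i\in\cG}\|g_i-\bar g\|^2,\qquad U=V+\frac{\|o-\bar g\|^2}{\delta}.
\]
Then $\langle v,g-\bar g\rangle\le2\lambda\big(\Psi(w)-\Psi(w^+)\big)+3\rho(U)$.
\end{lemma}

\begin{proof}
Note that $\frac1G\sum_{i\in\cG}\|g_i-o\|^2=V+\|o-\bar g\|^2\le U$.

Suppose first that line~\ref{ln:test} sets the $z_i$ to zero. Then $g=o$ and $w^+=w$. The Byzantine clients contribute at most $\delta\lambda^2$ to the tested average, so the regular clients contribute more than $\delta\lambda^2$. Thus $U>\delta\lambda^2$, and $\rho(U)=\sqrt{\delta U}\ge\|o-\bar g\|$. The claim follows.

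Otherwise, let $\bar z=\frac1G\sum_{i\in\cG}z_i$ and $Z=\frac1G\sum_{i\in\cG}\|z_i\|^2$. Then $Z\le\min\{U,4\delta\lambda^2\}$, so
\begin{equation}\label{eq:Z}
Z/\lambda\le\sqrt{UZ}/\lambda\le2\rho(U).
\end{equation}
Let $t_i=\langle v,z_i\rangle/(2\lambda)\in[-\frac12,\frac12]$. On this interval $t\le-\ln(1-t)\le t+t^2$. Therefore
\[
\Psi(w^+)-\Psi(w)=-\frac1G\sum_{i\in\cG}\ln(1-t_i)+\ln\Big(1-\sum_{i=1}^nw_it_i\Big)\le\frac1G\sum_{i\in\cG}(t_i+t_i^2)-\sum_{i=1}^nw_it_i.
\]
Multiplying by $2\lambda$ and rearranging gives
\[
\langle v,g-o-\bar z\rangle\le2\lambda\big(\Psi(w)-\Psi(w^+)\big)+Z/(2\lambda).
\]
Next, $\|g_i-o-z_i\|\le\|g_i-o\|\,\|z_i\|/\lambda$, because the left side is at most $\|g_i-o\|$ and vanishes unless $\|z_i\|=\lambda$. The Cauchy--Schwarz inequality gives $\|o+\bar z-\bar g\|\le\sqrt{UZ}/\lambda$. Add this to the last display and use \eqref{eq:Z}.
\end{proof}

\begin{lemma}\label{lem:audit}
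Conditionally on everything before the audit, $\E\|\Audit(x)-\nabla f(x)\|^2\le6\chi^2$.
\end{lemma}

\begin{proof}
Let $\cH$ be the set of regular members of the cohort, and let $\bar y$ be the mean of their gradients. Given its size, $\cH$ is a uniform subset of $\cG$, and $|\cH|\ge\widehat C/2\ge1/(2\delta)$. Assumption~\ref{as:het} and the variance bound for sampling without replacement give $\E\|\bar y-\nabla f(x)\|^2\le2\delta\zeta^2$. By Definition~\ref{def:agg},
\[
\E\|\Audit(x)-\bar y\|^2\le c\delta\,\E\frac1{|\cH|}\sum_{i\in\cH}\|\nabla f_i(x)-\nabla f(x)\|^2\le c\delta\zeta^2.
\]
Minkowski's inequality and $(\sqrt c+\sqrt2)^2\le6c$ finish the proof.
\end{proof}

For a family $e=(e_i)_{i\in\cG}$ of random vectors, write
\[
[e]=\max\Big\{\frac1G\sum_{i\in\cG}\E\|e_i\|^2,\ \frac1G\E\Big\|\sum_{i\in\cG}e_i\Big\|^2\Big\}.
\]

\begin{lemma}\label{lem:noise}
Let $g_i^k$ be the value of $g_i$ at the start of iteration $k$. Let the most recent audit before that moment be at $x^s$, with result $y$. Then the errors $e_i=g_i^k-y-\Delta_i(x^k,x^s)$ satisfy
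\[
[e]\le\sigma^2,\qquad\text{where }\ \sigma=6\cL\gamma\sqrt{nA}.
\]
\end{lemma}

\begin{proof}
Put $q=C/n$ and $\nu=(1+\omega)/q$. Condition on all the coins $c_0,\dots,c_{K-1}$. This fixes $s$. Each client sample, minibatch and compression remains independent of what precedes it.

\emph{A recursion.} After $t\le k-s$ executions of lines~\ref{ln:sample}--\ref{ln:update} since the audit, define for $i\in\cG$
\[
e_i^t=g_i-y-\Delta_i(x^{s+t},x^s),\qquad r_i^t=h_i-y-\Delta_i(u_i,x^s).
\]
Both vanish at $t=0$. Let $\E_t$ condition on everything before $S_{s+t}$ is drawn; this includes $x^{s+t+1}$. Let $I_i$ indicate that $i\in S_{s+t}$. We may imagine that every regular client draws its minibatches and compressor, independently of $S_{s+t}$, and uses them only if $I_i=1$. With $\eta_i=\widehat\Delta_i(x^{s+t},u_i)-\Delta_i(x^{s+t},u_i)$, the updates read
\begin{gather*}
r_i^{t+1}=r_i^t+I_i\eta_i,\qquad d_i=\widehat\Delta_i(x^{s+t+1},x^{s+t})+a(r_i^t+\eta_i-e_i^t),\\
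e_i^{t+1}=(1-a)e_i^t+ar_i^t+\xi_i,\qquad \xi_i=q^{-1}I_i\cQ(d_i)-\bar d_i,\qquad \bar d_i=\E_td_i.
\end{gather*}
We have $\E_t\xi_i=0$ and $\E_t\|\xi_i\|^2\le\nu\E_t\|d_i\|^2-\|\bar d_i\|^2$. For $i\ne l$ we have $\E_t\langle\xi_i,\xi_l\rangle=-\theta\langle\bar d_i,\bar d_l\rangle$, where $\theta=\frac{n-C}{C(n-1)}\in[0,1]$. The cross terms therefore sum to at most $\sum_i\|\bar d_i\|^2$, and $[\xi]\le\frac\nu G\sum_i\E\|d_i\|^2$. Convexity of the squared norm gives
\begin{equation}\label{eq:rec}
[e^{t+1}]\le(1-a)[e^t]+a[r^t]+\frac\nu G\sum_{i\in\cG}\E\|d_i\|^2.
\end{equation}
Steps have length at most $\gamma$, so Assumption~\ref{as:smooth} gives $\frac1G\sum_i\E\|\widehat\Delta_i(x^{s+t+1},x^{s+t})\|^2\le\cL^2\gamma^2$.

\emph{Option I.} Here \eqref{eq:rec} gives $[e^t]\le\nu t\cL^2\gamma^2$.

\emph{Option II.} Let $\tau_i$ be the number of iterations since $u_i$ was set, so that $u_i=x^{s+t-\tau_i}$. Then $\tau_i\le t$ and $\PP(\tau_i\ge j)\le(1-q)^{j-1}$ for $j\ge1$. Hence $\E\tau_i^2\le\min\{2/q^2,t/q\}$. Assumption~\ref{as:client} gives $\E\|\eta_i\|^2\le\cL^2\gamma^2\E\tau_i^2/b$. With $P_t=t\cL^2\gamma^2/(qb)$, we obtain
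\[
\E\|\eta_i\|^2\le P_t,\qquad \E\|I_i\eta_i\|^2\le2\cL^2\gamma^2/(qb).
\]
The increments $I_i\eta_i$ are orthogonal in $L^2$ across clients and across time, so $[r^t]\le2P_t$. Since $\E_t\eta_i=0$, also $\frac1G\sum_i\E\|r_i^t+\eta_i\|^2\le3P_t$. Consequently
\[
\frac1G\sum_{i\in\cG}\E\|d_i\|^2\le3\cL^2\gamma^2+9a^2P_t+3a^2[e^t].
\]
As $a\nu=1/6$, inequality \eqref{eq:rec} becomes $[e^{t+1}]\le(1-\frac a2)[e^t]+3\nu\cL^2\gamma^2+\frac72aP_t$. Since $P_t$ increases with $t$, induction gives $[e^t]\le36\nu^2\cL^2\gamma^2+7P_t$.

\emph{Averaging over the coins.} Take $t=k-s$. We have $\PP(k-s\ge j)\le(1-p)^{j-1}$, so $\E(k-s)\le1/p$. Thus $[e]/(\cL^2\gamma^2)$ is at most $\nu/p=nA$ for Option I, and at most $36\nu^2+7/(pqb)\le36nA$ for Option II.
\end{proof}

\begin{lemma}\label{lem:run}
Take any $x^0$ and $\gamma>0$, and choose $\lambda$ by \eqref{eq:params}. Conditionally on everything before the run,
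\[
\E\|\nabla f(\tilde x)\|\le\frac{f(x^0)-f^*}{\gamma K}+M\gamma+40\chi.
\]
\end{lemma}

\begin{proof}
Let $\bar g^k,V^k,U^k$ be the quantities of Lemma~\ref{lem:weights} at iteration $k$. Let $\Psi^k$ be the value of $\Psi(w)$ at the start of that iteration; note that $0\le\Psi^k\le\Psi^0+k\ln3$. In the notation of Lemma~\ref{lem:noise},
\[
\bar g^k-\nabla f(x^k)=\frac1G\sum_{i\in\cG}e_i+y-\nabla f(x^s).
\]
Which audit is the most recent depends only on the coins, and Lemma~\ref{lem:audit} remains valid given the coins. Hence
\begin{equation}\label{eq:mean}
\E\|\bar g^k-\nabla f(x^k)\|\le\sigma/\sqrt G+\sqrt6\,\chi.
\end{equation}
Assumption~\ref{as:het}, applied at $x^k$ and at $x^s$, gives $V^k\le\frac2G\sum_i\|e_i\|^2+8\zeta^2$. Definition~\ref{def:agg} then gives $\E U^k\le(1+c)\E V^k\le4c\sigma^2+16c\zeta^2$. By the properties of $\rho$,
\begin{equation}\label{eq:rho}
\E\rho(U^k)\le4c\sigma^2/\lambda+4\chi.
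\end{equation}

Suppose $c_k=1$, and let $y^k$ be the result of this audit. By the choice of $v$,
\[
\|g^k-y^k\|=\langle v,g^k-y^k\rangle\le\langle v,g^k-\bar g^k\rangle+\|\bar g^k-y^k\|.
\]
Lemma~\ref{lem:weights} and the triangle inequality now give
\[
\|g^k-\nabla f(x^k)\|\le\|\bar g^k-\nabla f(x^k)\|+2\|y^k-\nabla f(x^k)\|+3\rho(U^k)+2\lambda(\Psi^k-\Psi^{k+1}).
\]
Take the expectation of this inequality over the event $c_k=1$. The coin $c_k$ is independent of $(x^k,g^k,\bar g^k,U^k)$, and $\Psi^{k+1}=\Psi^k$ when $c_k=0$. Dividing by $p$ and using \eqref{eq:mean}, \eqref{eq:rho} and Lemma~\ref{lem:audit}, we get
\[
\E\|g^k-\nabla f(x^k)\|\le\frac\sigma{\sqrt G}+\frac{12c\sigma^2}\lambda+(12+3\sqrt6)\chi+\frac{2\lambda}p\E(\Psi^k-\Psi^{k+1}).
\]
The last term telescopes, and $\Psi^0\le2B/n$. Since $\lambda=2\sigma\sqrt{cnpK/B}$,
\begin{align*}
\frac1K\sum_{k<K}\E\|g^k-\nabla f(x^k)\|
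&\le\frac\sigma{\sqrt G}+\frac{12c\sigma^2}\lambda+\frac{4\lambda B}{npK}+20\chi
=\frac\sigma{\sqrt G}+14\sigma\sqrt{\frac{cB}{npK}}+20\chi\\
&\le\cL\gamma\Big(9\sqrt A+84\sqrt{\frac{cAB}{pK}}\Big)+20\chi.
\end{align*}
Sum \eqref{eq:descent} over $k<K$, divide by $\gamma K$, and insert this bound.
\end{proof}

Selecting the better of two runs turns this first-moment bound into a second-moment bound.

\begin{lemma}\label{lem:two}
Generate $\tilde x_1$, $y_1=\Audit(\tilde x_1)$, $\tilde x_2$ and $y_2=\Audit(\tilde x_2)$ in this order. Suppose that $\E\|\nabla f(\tilde x_1)\|\le\beta$, and that the same bound holds for $\tilde x_2$ conditionally on everything up to $y_1$. Then the point $\hat x$ with the smaller $\|y_j\|$ satisfies $(\E\|\nabla f(\hat x)\|^2)^{1/2}\le\beta+6\chi$.
\end{lemma}

\begin{proof}
We have $\|\nabla f(\hat x)\|\le\min_j\|y_j\|+\max_j\|y_j-\nabla f(\tilde x_j)\|$. By Lemma~\ref{lem:audit} and the tower property,
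\[
\E\min_j\|y_j\|^2\le\E\big[\|y_1\|\,\|y_2\|\big]\le(\beta+\sqrt6\,\chi)^2,\qquad \E\max_j\|y_j-\nabla f(\tilde x_j)\|^2\le12\chi^2.
\]
Apply Minkowski's inequality and $\sqrt6+\sqrt{12}\le6$.
\end{proof}

\subsection{Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the process of Appendix~\ref{sec:lemmas}, Lemmas~\ref{lem:run} and~\ref{lem:two} give
\[
\big(\E\|\nabla f(\hat x)\|^2\big)^{1/2}\le2\sqrt{M\Phi/K}+46\chi.
\]
This settles case (i).

In case (ii), a cohort has at most $\delta\widehat C/2$ Byzantine members in expectation. The Chernoff bound holds for sampling without replacement \cite{hoeffding}. So a cohort fails to be good with probability at most $e^{-\delta\widehat C/6}\le(K+2)^{-3}$. There are at most $2(K+2)$ audits. Couple the true process with the redrawn one so that they agree until the first cohort that is not good. They differ with probability at most $2(K+2)^{-2}$. On every outcome, the bounded step length and $M\ge\cL$ give
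\[
\|\nabla f(\hat x)\|^2\le\big(\sqrt{2\cL\Phi}+\cL\gamma K\big)^2\le2(K+2)\cL\Phi.
\]
The true second moment thus exceeds that of the redrawn process by at most $4M\Phi/K$. This adds at most $2\sqrt{M\Phi/K}$ to its square root.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
It suffices that $K\ge64RM/\cL$. This holds if $K\ge128R(1+18\sqrt A)$ and $K^{3/2}\ge128\cdot168\,R\sqrt{cAB/p}$, which gives the first bound. The second follows from $(R\sqrt A)^{2/3}(cB/p)^{1/3}\le R\sqrt A+cB/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Consider a run started at $x$ with $\gamma=r/(4M)$. Since $K\ge16M/\mu$ and $\chi\le\epsilon$, Lemma~\ref{lem:run} gives
\[
\E\big[\|\nabla f(\tilde x)\|\,\big|\,x,r\big]\le\frac{\mu(f(x)-f^*)}{4r}+\frac r4+40\epsilon.
\]
In the first run $r=\sqrt{\mu\Phi}$, and the right side is at most $\frac12\sqrt{\mu\Phi}+40\epsilon$. In a later run $r=\|y\|+\epsilon$, where $y=\Audit(x)$. Assumption~\ref{as:pl} gives
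\[
\frac{\mu(f(x)-f^*)}{4r}\le\frac{\|\nabla f(x)\|^2}{8r}\le\frac{\|y\|}4+\frac{\|y-\nabla f(x)\|^2}{4\epsilon}.
\]
Averaging over $y$ with Lemma~\ref{lem:audit}, we obtain
\[
\E\big[\|\nabla f(\tilde x)\|\,\big|\,x\big]\le\tfrac12\|\nabla f(x)\|+\big(\tfrac{\sqrt6}2+\tfrac32+\tfrac14+40\big)\epsilon\le\tfrac12\|\nabla f(x)\|+43\epsilon.
\]
So a chain ends at a point with expected gradient norm at most $2^{-T}\sqrt{\mu\Phi}+86\epsilon$, conditionally on everything before the chain. By Lemma~\ref{lem:two} and Assumption~\ref{as:pl},
\[
\E f(\hat x)-f^*\le\frac{(2^{-T}\sqrt{\mu\Phi}+92\epsilon)^2}{2\mu}\le4^{-T}\Phi+\frac{92^2\epsilon^2}\mu.
\]
The claim about $K$ follows as in Corollary~\ref{cor}.
\end{proof}

\section{Oracle Complexity}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(a)]
Use the trimmed mean, which has $c=18$ for $\delta\le1/4$. Let $\delta=\min\{\frac14,\varepsilon^2/(92^2c\zeta^2)\}$. If $\kappa_0\ge2\cdot92^2c$, then $B\le\delta n/2$. Take Option I with $C=b=1$, $\omega=0$ and $p=1/(\widehat Cm)$, so that $A=\widehat Cm$. The horizon in \eqref{eq:K} is
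\[
K=O\big(\sqrt{\widehat Cm}\,R+B\widehat Cm\big).
\]
For every $\widehat C\le n$ it satisfies $\ln(K+2)=O(\Lambda)$. Hence \eqref{eq:cohort} holds for some $\widehat C=\min\{n,O(\Lambda/\delta)\}=O(N\Lambda)$. An iteration costs $O(1)$ evaluations and an audit costs at most $\widehat Cm$. The expected total is $O(K+(pK+1)\widehat Cm)=O(K+\widehat Cm)$, as claimed.
\end{proof}

\subsection{Lower Bound}

We adapt the construction of Arjevani et al.\ \cite{arjevani} to a two-level finite sum. Each new coordinate is hidden in one component of one group of clients.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(b)]
\emph{The base function.} Let $\psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $\psi(s)=0$ otherwise. Let $\phi(s)=\sqrt e\int_{-\infty}^se^{-u^2/2}du$. Both are smooth and bounded, with bounded first and second derivatives. For $x\in\mathbb R^T$, put $x_0=1$ and
\[
\ell_t(x)=\psi(-x_{t-1})\phi(-x_t)-\psi(x_{t-1})\phi(x_t),\qquad F=\sum_{t=1}^T\ell_t.
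\]
We use three facts from \cite{carmon,arjevani}: $F(0)-\inf F\le12T$; the gradient of $F$ is $152$-Lipschitz; and $\|\nabla F(x)\|>1$ whenever $x_T=0$.

Fix a smooth function $\vartheta$ that equals $1$ on $(-\infty,\frac1{16}]$ and $0$ on $[\frac18,\infty)$. Set $H_t(x)=\ell_t(x)\,\vartheta(\sum_{l\ge t}x_l^2)$. The gradient and the Hessian of $H_t$ are bounded in norm by an absolute constant $\kappa_1\ge1$. The support of $H_t$ lies in $\{|x_{t-1}|\ge\frac12,\ \sum_{l\ge t}x_l^2\le\frac18\}$. These closed sets are pairwise disjoint.

\emph{The finite sum.} Let $N'=\min\{n,\max\{1,\lfloor\zeta^2/(8\kappa_1^2\varepsilon^2)\rfloor\}\}$. Then $N'\le N$ and $N'=\Omega(N)$. Split $[n]$ into $N'$ groups, each of size at least $n/(2N')$. Independently for each $t$, draw a uniform pair $(J_t,j_t)$ consisting of a group and an index in $[m]$. Define
\[
\alpha^t_{i,j}=\frac{nm}{|J_t|}\mathbf 1\{i\in J_t,\ j=j_t\},\qquad F_{i,j}=F+\sum_{t=1}^T(\alpha^t_{i,j}-1)H_t,\qquad F_i=\frac1m\sum_jF_{i,j}.
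\]
Over $(i,j)$, the numbers $\alpha^t_{i,j}$ have mean $1$ and mean square at most $2N'm$. Their averages over $j$ have mean square at most $2N'$. So the $F_{i,j}$ average to $F$. Since the supports are disjoint, at every point
\[
\frac1{nm}\sum_{i,j}\|\nabla^2F_{i,j}\|^2\le\kappa_2^2N'm,\qquad \frac1n\sum_i\|\nabla F_i-\nabla F\|^2\le2\kappa_1^2N',
\]
where $\kappa_2$ is absolute. The second sum is zero if $N'=1$.

Set $f_{i,j}(x)=2\varepsilon\beta F_{i,j}(x/\beta)$ and $x^0=0$, where
\[
\beta=\frac{2\varepsilon\kappa_2\sqrt{N'm}}{\cL},\qquad T=\Big\lfloor\frac\Phi{24\varepsilon\beta}\Big\rfloor=\Big\lfloor\frac R{48\kappa_2\sqrt{N'm}}\Big\rfloor.
\]
If $\kappa_0\ge48\kappa_2$, then $T\ge1$. Assumption~\ref{as:smooth} follows from the choice of $T$ and by integrating the Hessians along segments. Assumption~\ref{as:het} follows from the choice of $N'$. Moreover, $\|\nabla f(x)\|>2\varepsilon$ whenever $x_T=0$.

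\emph{Counting queries.} Say that the method is in phase $t$ while the largest coordinate that has been nonzero in an answer is $t-1$; it starts in phase $1$. A query in phase $t$ has $x_l=0$ for all $l\ge t$. Near such a point, $H_t=\ell_t$, and $H_l=\ell_l=0$ for $l>t$. Hence, near that point,
\[
F_{i,j}=\sum_{l<t}\big(\ell_l+(\alpha^l_{i,j}-1)H_l\big)+\alpha^t_{i,j}\ell_t.
\]
The sum is even in each of $x_t,\dots,x_T$, so its partial derivatives in these coordinates vanish at the query. Thus phases cannot be skipped, and phase $t$ can end only at a query with $i\in J_t$ and $j=j_t$. The answers of earlier phases do not depend on $(J_t,j_t)$. A query in phase $t$ that misses this pair excludes only one of its $N'm$ possible values.

Call a phase short if it ends within $N'm/4$ queries. By the above, each phase is short with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ there are at most $T/2$ short phases. The guarantee $\E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ forces $\PP(\hat x_T\ne0)\ge3/4$, and on that event all $T$ phases end. So with probability at least $1/4$ the method makes at least $TN'm/8$ queries. The expected number of queries is therefore $\Omega(\sqrt{Nm}\,R)$ on average over the instances, and hence on one of them.
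\end{proof}

\end{document}
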